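# On exact sparse recovery by the stochastic column-block Bregman method for nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the stochastic column-block nonlinear Bregman method, with the nonsmooth penalty $\lambda\|x\|_1+\frac12\|x\|^2$, finds an $s$-sparse solution of a possibly underdetermined system. The tangential cone condition with constant $\eta$ and two-sided Jacobian bounds are assumed only on $K$-sparse vectors. The step sizes of different blocks may differ by a relative amount $\theta$. For small $\eta$ and $\theta$, a well-conditioned restricted Jacobian, suitably bounded steps and large $\lambda$, the least order $K$ that guarantees exact recovery from the origin with probability at least $1/2$ is, up to absolute constants,
$$s+(\eta+\theta)^2\,s\,\min\{s,\log_2(2R)\},$$
where $R$ is the dynamic range of the solution. Above this order the iterates stay sparse and converge linearly. The second term is necessary for nonlinear systems with constant steps, and also for linear systems with the original adaptive step. When $s$ is known, restarting the method removes this term.

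## I. Introduction

Suppose that the system
$$f(x)=0,\qquad f:\mathbb R^n\to\mathbb R^m,\tag{1}$$
has a solution $\hat x$ with only $s$ nonzero entries. Bregman methods look for it by way of the problem
$$\min_x\ \varphi(x)=\lambda\|x\|_1+\tfrac12\|x\|^2\quad\text{s.t.}\quad f(x)=0.\tag{2}$$
When $m<n$, the system usually has many solutions, and the main question is whether the iteration selects the sparse one.

For linear systems, the linearized Bregman method [2] and the randomized sparse Kaczmarz method [3] keep their dual iterates in the row space of the matrix, so they converge to the solution of (2). Lai and Yin [4] proved that this solution is $\hat x$ under a restricted isometry property of order $2s$ when $\lambda$ is large. Osher et al. [5] studied the support along the path under an irrepresentable condition.

For nonlinear systems, Jin and Wang [6] proved convergence of Landweber-type iterations with convex penalties under a tangential cone condition on a full ball. They identified the limit under a condition on the null spaces of the derivatives. Gower et al. [7] introduced the nonlinear Bregman–Kaczmarz method, and Xiao et al. [8] gave a row-block version. Outside the Bregman family, Blumensath [9] showed that iterative hard thresholding succeeds under conditions of order $2s$ on the Jacobian and on the linearization error.

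Column methods for linear problems were studied by Benning et al. [10] and by Jin and Liu [11]. Bao et al. [1] proposed the stochastic column-block nonlinear Bregman (SCBNB) method, and a double-block variant followed in [12]. The convergence theorems of [1] and [12] assume a smooth penalty and a Jacobian of full column rank. They therefore cover neither the penalty in (2) nor the case $m<n$, although both occur in the experiments of [1]. Column updates also leave the row space, so the linear argument for identifying the limit is unavailable.

In this paper we impose the conditions of [1] only on $K$-sparse vectors and determine how large $K$ must be. The answer involves the length $\Gamma\in[\sqrt s,s]$ of the curve obtained by clipping the ray through $\hat x$ to the cube $[-1,1]^n$. We obtain three kinds of results.

1. Under Assumption 1 and for large $\lambda$, an order $K\gtrsim s+(\eta+\theta)^2\Gamma^2$ gives exact recovery at a linear rate with any fixed probability below one (Theorem 1).
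2. This order is sharp in the worst case (Theorems 3 and 4, Corollary 1). In particular, a guarantee of order $O(s)$ for all $s$-sparse vectors requires $\eta+\theta=O(s^{-1/2})$. For fixed $\eta>0$ the order must be quadratic in $s$, even for the full-gradient Bregman iteration.
3. If $s$ is known, a restarted method needs Assumption 1 only at order $O(s)$ (Theorem 2).

The mechanism is that the dual iterate travels a distance of about $\lambda\Gamma$ before all true entries become active. A fraction $\eta+\theta$ of this motion can leak into the other coordinates, where it accumulates until it reaches the threshold.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Sigma_K$ for the set of vectors with at most $K$ nonzero entries. The vector $u_I$ agrees with $u$ on $I$ and vanishes elsewhere, and $\|u\|_{(K)}=\max_{|I|\le K}\|u_I\|$. The support of $\hat x\ne0$ is $S$, and its nonzero magnitudes are $a_1\le\dots\le a_s$. Its dynamic range is $R=a_s/a_1$. The Jacobian is $\nabla f$, and $g(x)=\nabla f(x)^Tf(x)$.

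Section II states the recovery theorems. Section III gives the examples that show sharpness, and Section IV concludes. The theorems are proved in the appendices.

## II. Sparse recovery by the stochastic column-block nonlinear Bregman method

We begin with two definitions. Let $S_\lambda(z)=\operatorname{sign}(z)\max\{|z|-\lambda,0\}$ act entrywise. Then $x^*\in\partial\varphi(x)$ if and only if $x=S_\lambda(x^*)$.

**Definition 1.** For $x=S_\lambda(x^*)$, the Bregman distance to $\hat x$ is $D_\varphi^{x^*}(x,\hat x)=\varphi(\hat x)-\varphi(x)-\langle x^*,\hat x-x\rangle$. Equivalently,
$$D_\varphi^{x^*}(x,\hat x)=\tfrac12\|x\|^2-\langle x^*,\hat x\rangle+\varphi(\hat x)=\tfrac12\|x-\hat x\|^2+\sum_{i\in S}\big(\lambda|\hat x_i|-(x_i^*-x_i)\hat x_i\big).\tag{3}$$
Each summand lies in $[0,2\lambda|\hat x_i|]$ and vanishes when $x_i\hat x_i>0$.

**Definition 2.** The *activation length* of $\hat x$ is
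$$\Gamma=\int_0^\infty\gamma(T)\,dT,\qquad \gamma(T)=\Big(\sum_{i:\,a_iT\le1}a_i^2\Big)^{1/2}.$$
With $r_0=0$ and $r_i=(a_1^2+\dots+a_i^2)^{1/2}$, we have $\Gamma=\sum_i(r_i-r_{i-1})/a_i$.

**Lemma 1.** $\sqrt s\le\Gamma\le\min\{s,\,2\sqrt{s\log_2(2R)}\}$.

*Proof.* The curve obtained by clipping $T\hat x$ to $[-1,1]^n$ has speed $\gamma(T)$ and joins $0$ to $\operatorname{sign}\hat x$. Hence $\Gamma\ge\sqrt s$. Since $r_i-r_{i-1}\le a_i$, we have $\Gamma\le s$. Finally, divide the magnitudes into at most $\log_2(2R)$ dyadic classes, of sizes $s_l$. The triangle inequality gives $\Gamma\le\sum_l2\sqrt{s_l}$, and Cauchy–Schwarz completes the proof. ∎

Now we recall the method. Fix a partition $J_1,\dots,J_\tau$ of $\{1,\dots,n\}$. The steps $t_{k,J}$ may depend on the history before the $k$th block is drawn, and $\mathbf E_k$ denotes expectation given that history.

> **Algorithm 1 (SCBNB).** Given $x_0^*$, put $x_0=S_\lambda(x_0^*)$. For $k=0,1,\dots$:
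> 1. Draw $\xi_k$ uniformly from $\{J_1,\dots,J_\tau\}$, independently of the past.
> 2. Set $x_{k+1}^*=x_k^*-t_{k,\xi_k}\,g(x_k)_{\xi_k}$ and $x_{k+1}=S_\lambda(x_{k+1}^*)$.

The step of [1] is
$$t_{k,J}=\delta\,\frac{\|g(x_k)_J\|^2}{\|\nabla f(x_k)\,g(x_k)_J\|^2}.\tag{4}$$
Its value is immaterial when $g(x_k)_J=0$. The case $\tau=1$ is the full-gradient iteration.

**Assumption 1 (of order $K$).** The map $f$ is continuously differentiable, $f(\hat x)=0$, and the following hold with $\eta,\theta\ge0$ and $\underline\sigma,\underline h>0$.

i) $\|f(x')-f(x)-\nabla f(x)(x'-x)\|\le\eta\|f(x')-f(x)\|$ for all $x,x'\in\Sigma_K$.

ii) $\underline\sigma\|u\|\le\|\nabla f(x)u\|\le\overline\sigma\|u\|$ for all $x,u\in\Sigma_K$. Put $\kappa=\overline\sigma/\underline\sigma$.

iii) Whenever $x_k\in\Sigma_K$, there is $h_k\in[\underline h,\overline h]$ such that $|t_{k,J}-h_k|\le\theta h_k$ for all blocks $J$.

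iv) $\mu:=1-\eta-(1+\eta)\theta\kappa-\frac12(1+\theta)^2\,\overline h\,\overline\sigma^2>0$.

**Remark 1.** For a small constant step we have $\theta=0$, and every $\eta<1$ and every $\kappa$ are allowed. For the step (4) with blocks of size at most $K$, condition iii) follows from ii) with $\theta=(\kappa^2-1)/(\kappa^2+1)$. The conditioning hypothesis of [1] reads $1-\eta>(1+\eta)\kappa\sqrt{\kappa^2-1}$, and it implies iv) for small $\delta$.

From now on, $C$ denotes a constant that depends only on an upper bound for $\kappa$ and a positive lower bound for $\mu$. Its value may change from line to line. Put
$$A=\nabla f(\hat x),\quad e_k=x_k-\hat x,\quad D_k=D_\varphi^{x_k^*}(x_k,\hat x),\quad d_k=\sum_Jt_{k,J}\,g(x_k)_J,\quad \alpha_k=\frac{h_k}\tau,\quad c_0=\frac\mu{4\kappa^2}.$$
Replacing $f$ by $f/\overline\sigma$ and $t_{k,J}$ by $\overline\sigma^2t_{k,J}$ does not change the iterates. In Lemmas 2–5 we therefore assume $\overline\sigma=1$, together with Assumption 1 and $K\ge3s$. In particular $\alpha_k\le h_k\le2$.

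**Lemma 2.** For $x\in\Sigma_{K/2}$ and $e=x-\hat x$,
$$\langle g(x),e\rangle\ge(1-\eta)\|f(x)\|^2,\qquad \mu\|f(x)\|\le\|e\|\le(1+\eta)\kappa\|f(x)\|,$$
$$\|g(x)\|_{(K)}\le\|f(x)\|,\qquad \|g(x)-A^TAe\|_{(K)}\le C\eta\|e\|.$$

*Proof.* The first three claims follow from ii) and $\|f(x)-\nabla f(x)e\|\le\eta\|f(x)\|$.

For the last, assume $e\ne0$. Take $u\in\Sigma_{K/2}$ with $\|u\|=\|e\|$, and put $x'=x+u$. By i) and ii), both $\|f(x)\|$ and $\|f(x')-f(x)\|$ are at most $\|e\|/\mu$. Applying i) to each bracket in
$$(\nabla f(x)-A)u=[f(x')-A(e+u)]-[f(x)-Ae]-[f(x')-f(x)-\nabla f(x)u]$$
gives $\|(\nabla f(x)-A)u\|\le4\eta\|u\|/\mu$. Every vector of $\Sigma_K$ splits into three disjointly supported vectors of $\Sigma_{K/2}$. The claim now follows from
$$g(x)-A^TAe=(\nabla f(x)-A)^Tf(x)+A^T(f(x)-Ae).\qquad∎$$

The next lemma replaces the row-space property. It is the dual form of the block-splitting argument of [13].

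**Lemma 3.** Every $u\in\mathbb R^n$ can be written as $u=A^TY(u)+W(u)$, where
$$W(u)_S=0,\qquad \|Y(u)\|+\sqrt K\,\|W(u)\|_\infty\le C\|u\|_{(K)}.$$

*Proof.* Assume $\|u\|_{(K)}=1$. Given $v$, split $S^c$ into sets $I_1,I_2,\dots$ of size $K-s$, the last possibly smaller, in decreasing order of $|v_i|$. Then
$$\sum_{j\ge2}\|v_{I_j}\|\le\varrho:=\|v_{S^c}\|_1/\sqrt{K-s},$$
and ii) gives $\|v_{S\cup I_1}\|\le\kappa(\|Av\|+\varrho)$. Thus $\langle u,v\rangle\le\kappa\|Av\|+(1+\kappa)\varrho$. The right side is the support function of the compact convex set
$$\{A^Ty+w:\ \|y\|\le\kappa,\ w_S=0,\ \|w\|_\infty\le(1+\kappa)/\sqrt{K-s}\}.$$
This set therefore contains $u$. ∎

We also need to sum the errors without squaring them. For this we use a concave change of potential, as in the Kurdyka–Łojasiewicz length argument [14].

**Lemma 4.** Put $Q=1+4\lambda/a_1$. Then $D_k\le\frac Q2\|e_k\|^2$. There is a function $H$ with
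$$0\le H(D)\le\min\{\sqrt{2D}+4\lambda\Gamma,\ \sqrt{2QD}\}$$
such that, whenever $x_k$ and $S_\lambda(x_k^*-d_k)$ lie in $\Sigma_{K/3}$,
$$\mathbf E_kD_{k+1}\le D_k-c_0\alpha_k\|e_k\|^2,\tag{5}$$
$$\mathbf E_kH(D_{k+1})\le H(D_k)-c_0\alpha_k\|e_k\|.\tag{6}$$

*Proof.* Let $I$ be the union of the supports of $x_k$ and $S_\lambda(x_k^*-d_k)$. Both $x_k$ and $x_{k+1}$ vanish outside $I$. Since $S_\lambda$ is 1-Lipschitz, the first formula in (3) gives
$$D_{k+1}\le D_k-\langle(d_k)_{\xi_k},e_k\rangle+\tfrac12\|(d_k)_{\xi_k\cap I}\|^2.$$
Write $g=g(x_k)$, average over $\xi_k$, and use Lemma 2:
$$\mathbf E_kD_{k+1}\le D_k-\alpha_k\Big(\langle g,e_k\rangle-\theta\|g\|_{(K)}\|e_k\|-\tfrac12(1+\theta)^2h_k\|g\|_{(K)}^2\Big)\le D_k-\mu\alpha_k\|f(x_k)\|^2.$$
This proves (5).

Let $\beta(r)=1/a_i$ on $[r_{i-1},r_i)$, and $\beta(r)=0$ for $r\ge r_s$. Let $\mathcal B$ index the magnitudes of those entries of $\hat x$ whose sign $x_k$ does not match. The intervals $[r_{i-1}^2,r_i^2)$ with $i\in\mathcal B$ have total length $\sum_{\mathcal B}a_i^2\le\|e_k\|^2$. The integral of $\beta(\sqrt t)$ over them is $\sum_{\mathcal B}a_i$. Since $\beta$ is nonincreasing,
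$$\sum_{i\in\mathcal B}a_i\le\int_0^{\|e_k\|^2}\beta(\sqrt t)\,dt.$$
By (3), it follows that
$$D_k\le\Psi(\|e_k\|),\qquad \Psi(\rho):=\int_0^\rho r\,(1+4\lambda\beta(r))\,dr\in\big[\tfrac12\rho^2,\tfrac Q2\rho^2\big].$$
Define
$$H(D)=\int_0^D\frac{dt}{\Psi^{-1}(t)}=\int_0^{\Psi^{-1}(D)}(1+4\lambda\beta(r))\,dr.$$
The two bounds on $H$ follow from the bounds on $\Psi$ and from $\int\beta=\Gamma$. The function $H$ is concave, and $H'(D_k)\ge1/\|e_k\|$ if $D_k>0$. Hence (5) implies (6). If $D_k=0$, the iteration is stationary. ∎

For $p\in(0,1)$, put $\Lambda_p=24\,p^{-1}\log^2(16n/p)$.

**Theorem 1.** Let Assumption 1 hold, let $p\in(0,1)$, and suppose that
$$K\ge C\big(s+(\eta+\theta)^2\,\Gamma^2\log^2(2/p)\big),\qquad \lambda\ge\Lambda_p\|\hat x\|/\sqrt s.$$
Run Algorithm 1 from $x_0^*=0$ with any partition. There is an event $\mathcal E$ of probability at least $1-p$ on which all iterates lie in $\Sigma_K$ and $x_k\to\hat x$. Moreover,
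$$\mathbf E\big[\mathbf 1_{\mathcal E}\|x_k-\hat x\|^2\big]\le2\varphi(\hat x)(1-c)^k,\qquad c=\frac{\mu\,\underline h\,\underline\sigma^2}{2\tau(1+4\lambda/a_1)}.$$

**Remark 2.** For fixed $p$, the order is $O(s)$ when the system is linear and the step is constant. It is also $O(s)$ for all admissible $\eta$ and $\theta$ when $R$ is bounded. No rank condition and no bound on the full norm $\|\nabla f\|$ is used.

The second term of the order can be removed by periodically discarding the accumulated dual variable. Restarts with hard thresholding have been used for stochastic mirror descent in [15].

> **Algorithm 2 (restarted SCBNB).** Set $\bar x_0=0$. For $j=0,1,\dots$:
> 1. If $f(\bar x_j)=0$, stop and keep this point.
> 2. Put $\lambda=2\Lambda_{1/2}\|f(\bar x_j)\|/(\underline\sigma\sqrt s)$.
> 3. Run $k_{\max}$ steps of Algorithm 1 from $x_0^*=\bar x_j+\lambda\operatorname{sign}\bar x_j$.
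> 4. Among the iterates in $\Sigma_{K/3}$, take one, $x'$, of least residual. Let $x''$ retain its $s$ entries of largest magnitude.
> 5. Let $\bar x_{j+1}$ be whichever of $\bar x_j$ and $x''$ has the smaller residual.

**Theorem 2.** Let Assumption 1 hold with $K\ge Cs$, and let $k_{\max}\ge C\tau\log^2(2n)/(\underline h\,\overline\sigma^2)$. Then Algorithm 2 converges to $\hat x$ almost surely, and
$$\mathbf E\|\bar x_j-\hat x\|\le\frac2{\underline\sigma}\Big(\frac34\Big)^j\|f(0)\|.$$

For steps comparable to $\overline\sigma^{-2}$, an expected relative error $\varepsilon$ thus costs $O(\log^2(2n)\log(1/\varepsilon))$ passes over the blocks, whatever the dynamic range.

## III. Examples of failure

We now show that nonlinearity and unequal steps each force the second term in Theorem 1. In both examples the method starts from $x_0^*=0$.

**Example 1 (a nonlinear system).** Take any $s$ nonzero values with $\Gamma\ge20\sqrt s$. Append $N=\lfloor\Gamma^2/64\rfloor$ zeros to form $\hat x\in\mathbb R^n$. Put
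$$v=\mathbf 1_{S^c}/\sqrt N,\qquad u=\langle v,x\rangle,\qquad w=x-\hat x-uv,\qquad\rho=\|w\|.$$
Choose a smooth function $\phi$ with $\phi=0$ on $(-\infty,-2]$, $\phi=1$ on $[0,\infty)$ and $0\le\phi'\le1$. Let $\chi(\rho)=\phi(\log(\rho/a_1))/\rho$, with $\chi(0)=0$, and define
$$f(x)=(1-u\chi(\rho))\,w\ \in v^\perp\cong\mathbb R^{n-1}.$$

**Theorem 3.** For every $\eta\in(0,1)$, this smooth map satisfies i) and ii) with
$$K=\lfloor\eta^2N/800\rfloor,\qquad\underline\sigma=1-\eta/4,\qquad\overline\sigma=1+\eta/4.$$
For $\lambda\ge\|\hat x\|_\infty$, the vector $\hat x$ is the unique solution of (2). Let the steps be common to all blocks, with $t_{k,J}=h_k\in(0,\frac12]$.

(a) For every partition and every $\lambda\ge\Lambda_p\|\hat x\|_\infty$, with probability at least $1-p$ we have $\|x_k-\hat x\|\ge a_1$ for all $k$.

(b) If $\tau=1$, then $\|x_k-\hat x\|\ge a_1$ for all $k$ and every $\lambda>0$. This also holds for the step (4) with $0<\delta\le1$.

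**Example 2 (a linear system).** Fix $\theta\in(0,\frac1{20}]$ and integers $b\ge1$ and $M\ge10^8\theta^{-2}$. Let $S$ consist of groups $G_0,\dots,G_{3M+2}$ of size $b$, and let $\hat x=2^l$ on $G_l$. Then $s=3(M+1)b$ and $\log_2(2R)=3(M+1)$. Put
$$u_l=b^{-1/2}\big(\mathbf 1_{G_l}-\tfrac12\mathbf 1_{G_{l+1}}\big),\qquad\bar u=2u_0/\sqrt5,\qquad\vartheta=2\theta/(1+\theta).$$
Let $N=3^d$ be the largest power of three not exceeding $b(M\vartheta/200)^2$. Then
$$N>bM^2\theta^2/120000>800\,bM.$$
Define $\epsilon\in(0,\frac1{100}]$ by
$$\epsilon M\vartheta+1/\sqrt5=2\sqrt{N/b}.\tag{7}$$

The set $S^c$ consists of $N$ blocks of two coordinates, indexed by $J\in\mathbb F_3^d$. Partition $S$ arbitrarily into blocks of size at most two. Since $N\ge2M+1$, we can choose pairwise linearly independent $c_1,\dots,c_M\in\mathbb F_3^d$. Let
$$\pi_0=(2,0),\qquad\pi_1=(-1,1),\qquad\pi_2=(-1,-1),$$
with indices read modulo three. For $l=3i-1+j$, where $1\le i\le M$ and $0\le j\le2$, define vectors on $S^c$ by
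$$(q_l)_J=N^{-1/2}\pi_{\langle J,c_i\rangle+j},\qquad v_J=N^{-1/2}(1,0).$$
Finally, put
$$B=v\bar u^T+\epsilon\sum_{l=2}^{3M+1}q_lu_l^T,\qquad G=\begin{pmatrix}I_s&B^T\\B&I_N\otimes\operatorname{diag}(1,1+2\theta)\end{pmatrix}.$$
We will see that $G$ is positive semidefinite of rank $n-1$. Take $A\in\mathbb R^{(n-1)\times n}$ with $A^TA=G$, and let $f(x)=A(x-\hat x)$.

**Theorem 4.** Use the step (4) with any fixed $\delta\in(0,1]$. This system satisfies Assumption 1 with $\eta=0$, the given $\theta$, $\underline\sigma^2=\frac45$, $\overline\sigma^2=\frac65$, $\overline h=1$, and
$$K=\lfloor N/400\rfloor\ge c'\theta^2s\log_2(2R),$$
where $c'>0$ is absolute. For $\lambda\ge\|\hat x\|_\infty$, the vector $\hat x$ is the unique solution of (2). Nevertheless, with probability tending to one as $\lambda\to\infty$, the iterates converge to
$$\tilde x=\hat x+\tfrac12\sqrt{5b}\,(-\bar u,v).$$
This solution misses all of $G_0$ and has $N$ false nonzero entries.

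On the same system, and for the same large $\lambda$, the randomized sparse Kaczmarz method converges to $\hat x$ [3].

To combine these results, fix $\eta,\theta\in[0,\frac1{20}]$. Consider all systems, partitions and step rules that satisfy Assumption 1 of order $K$ with $\underline\sigma^2=\frac45$, $\overline\sigma^2=\frac65$ and $\overline h=1$, where $\hat x$ has at most $s$ nonzero entries and dynamic range at most $R$. Let $K^*$ be the least positive order for which, in every such case, Algorithm 1 converges from zero to $\hat x$ with probability at least $\frac12$ for all sufficiently large $\lambda$.

**Corollary 1.** Up to absolute constant factors,
$$K^*\asymp s+(\eta+\theta)^2\,s\,\min\{s,\log_2(2R)\}.$$

*Proof.* Here $\mu>\frac15$, so Theorem 1 and Lemma 1 give the upper bound.

For $\hat x=\mathbf 1\in\mathbb R^s$, the map $f(x)=x-s^{-1}\langle\mathbf 1,x\rangle\mathbf 1$ satisfies i) and ii) up to order $s/5$. Its iterates stay at zero, so $K^*\ge s/5$.

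Put $m_0=\min\{s,\log_2(2R)\}$. It remains to treat the case where $(\eta+\theta)^2m_0$ exceeds a large absolute constant. Use the nonzero values of Example 2 with $M=\lfloor m_0/3\rfloor-1$ and $b=\lfloor s/(3M+3)\rfloor$. There are between $s/2$ and $s$ of them, and their dynamic range is at most $R$. Since $\gamma(T)\ge2^l\sqrt b$ on $[2^{-l-1},2^{-l}]$, we have $\Gamma\ge\frac32(M+1)\sqrt b$. Hence $\Gamma^2\gtrsim sm_0$. Apply Theorem 3 with the constant step $\frac12$ if $\eta\ge\theta$, and Theorem 4 otherwise. ∎

## IV. Conclusion

Under restricted cone and conditioning assumptions, and for large $\lambda$, we have determined up to constants the order at which the SCBNB method is guaranteed to recover a sparse solution. Nonlinearity and block-dependent steps can each raise this order from $s$ to $s^2$. Restarting brings it back to $s$.

The lower bounds are worst-case statements about exact recovery, and the error they guarantee is on the scale of the smallest entries. We have not treated noisy data, optimized the constants, or verified Assumption 1 for the quadratic test problems of [1].

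## Appendix A. Proof of Theorem 1

Normalize $\overline\sigma=1$ and put
$$\omega=\eta+\theta,\quad\ell=\log\frac{16n}p,\quad\Delta=\frac{\lambda^2s}{\ell^2},\quad L_k=\sum_{j<k}\alpha_j\|e_j\|,\quad V_k=\sum_{j<k}\alpha_j\|e_j\|^2.$$
Let $\zeta$ be the first $k$ at which one of the following fails:
$$D_k+c_0V_k\le\Delta,\qquad x_k\in\Sigma_{K/3},\qquad S_\lambda(x_k^*-d_k)\in\Sigma_{K/3}.\tag{8}$$
The main step is to show that sparsity can be lost only after a long path.

**Lemma 5.** Let $x_0\in\Sigma_s$, $x_0^*=x_0+\lambda\operatorname{sign}x_0$ and $\lambda\sqrt s\ge\Lambda_p\|e_0\|$. With probability at least $1-p/2$, either $\zeta=\infty$ or
$$\lambda\sqrt K\le C(\lambda\sqrt s+\omega L_\zeta).$$

*Proof.* **Step 1: energy.** By (3),
$$D_0\le\tfrac12\|e_0\|^2+2\lambda\sqrt s\|e_0\|\le3\lambda\sqrt s\|e_0\|\le p\Delta/8.\tag{9}$$
By (5), the process $D_k+c_0V_k$ stopped at $\zeta$ is a nonnegative supermartingale. It therefore stays at most $\Delta$ except with probability $p/8$, and
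$$\mathbf EV_\zeta\le D_0/c_0\le Cp\lambda^2s.\tag{10}$$
On every sample path, (8) gives $\|e_k\|^2\le2\Delta$ for $k<\zeta$, and hence $V_\zeta\le C\Delta$.

**Step 2: decomposition.** Let $k<\zeta$. By Lemma 2 and iii),
$$d_k=h_k(A^TAe_k+b_k),\qquad\|b_k\|_{(K)}\le C\omega\|e_k\|,\qquad\|d_k\|_{(K)}\le Ch_k\|e_k\|.$$
Let $I$ consist of $S$ and the indices of the $K-s$ largest entries of $|d_k|$ outside $S$, or all indices if fewer remain. Entries of $|d_k|$ outside $I$ are at most $Ch_k\|e_k\|/\sqrt K$. For each block $J$, put
$$y_{k,J}=Y((d_k)_{J\cap I}),\qquad w_{k,J}=W((d_k)_{J\cap I})+(d_k)_{J\setminus I}.$$
Then $(d_k)_J=A^Ty_{k,J}+w_{k,J}$, and $w_{k,J}$ vanishes on $S$. Since the blocks are disjoint, Lemma 3 gives, for every coordinate $i$,
$$\sum_J\|y_{k,J}\|^2+K\sum_J(w_{k,J})_i^2\le Ch_k^2\|e_k\|^2.$$
Let $\tilde y_k$ and $\tilde w_k$ be $y_{k,\xi_k}$ and $w_{k,\xi_k}$ minus their conditional means. Then
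$$\mathbf E_k\|\tilde y_k\|^2+K\,\mathbf E_k(\tilde w_k)_i^2\le C\alpha_k\|e_k\|^2,\qquad\|\tilde w_k\|_\infty\le C\sqrt{\Delta/K}.\tag{11}$$

Put $\hat x^*=\hat x+\lambda\operatorname{sign}\hat x$, so that $\|x_0^*-\hat x^*\|\le3\lambda\sqrt s$. Start from $y_0=Y(x_0^*-\hat x^*)$ and $w_0=W(x_0^*-\hat x^*)$, and define
$$y_{k+1}=y_k-\alpha_k\big(Ae_k+Y(b_k)\big)-\tilde y_k,\qquad w_{k+1}=w_k-\alpha_kW(b_k)-\tilde w_k.$$
By induction,
$$x_k^*=\hat x^*+w_k+A^Ty_k,\qquad(w_k)_S=0\qquad(k\le\zeta).\tag{12}$$

**Step 3: fluctuations.** We use the following consequence of Freedman's inequality [16]. If a martingale starts at zero, has increments bounded by $a$, and has total conditional variance at most $a^2$, then for $\ell\ge1$ its modulus ever exceeds $3a\ell$ with probability at most $2e^{-\ell}$.

Apply this to each coordinate of $\sum\tilde w_j$, using (11) and $V_\zeta\le C\Delta$. Except with probability $p/8$,
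$$\sup_{k\le\zeta}\Big\|\sum_{j<k}\tilde w_j\Big\|_\infty\le C\ell\sqrt{\Delta/K}=C\lambda\sqrt{s/K}.\tag{13}$$

Let $\psi(y)=(\|y\|^2+\lambda^2s)^{1/2}$. It satisfies $\|\nabla\psi\|\le1$ and $\|\nabla^2\psi\|\le1/(\lambda\sqrt s)$. We also have $\mathbf E_k\|y_{k+1}-y_k\|^2\le C\alpha_k\|e_k\|^2$. By (10), (11), Markov's inequality and the $L^2$ maximal inequality, except with probability $p/4$,
$$\sum_{k<\zeta}\|y_{k+1}-y_k\|^2\le C\lambda^2s,\qquad\sup_{k\le\zeta}\Big|\sum_{j<k}\langle\nabla\psi(y_j),\tilde y_j\rangle\Big|\le C\lambda\sqrt s.\tag{14}$$
The factor $p$ in (10) makes these constants independent of $p$.

**Step 4: monotonicity.** Exclude the exceptional events, whose total probability is at most $p/2$. Suppose that $\zeta<\infty$ and
$$\mathcal R:=\lambda\sqrt s+\omega L_\zeta\le\varepsilon\lambda\sqrt K.$$
We derive a contradiction when $\varepsilon$ is small in terms of $\kappa$ and $\mu$.

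By Lemma 3 and (13), $\|w_k\|_\infty\le C\mathcal R/\sqrt K\le\lambda$ for $k\le\zeta$. Hence $\hat x^*+w_k\in\partial\varphi(\hat x)$. By (12) and the monotonicity of $\partial\varphi$,
$$\langle y_k,Ae_k\rangle=\langle x_k^*-(\hat x^*+w_k),\,x_k-\hat x\rangle\ge0.$$
Since $\nabla\psi(y_k)$ is a positive multiple of $y_k$, the term $Ae_k$ can be dropped from the first-order expansion:
$$\psi(y_{k+1})\le\psi(y_k)+C\omega\alpha_k\|e_k\|-\langle\nabla\psi(y_k),\tilde y_k\rangle+\frac{\|y_{k+1}-y_k\|^2}{2\lambda\sqrt s}.$$
Summing and using (14) gives $\|y_\zeta\|\le C\mathcal R$. Therefore
$$\|x_\zeta^*-\hat x^*\|_{(K)}\le\|y_\zeta\|+\sqrt K\|w_\zeta\|_\infty\le C\varepsilon\lambda\sqrt K.$$
At most $C^2\varepsilon^2K$ entries of $x_\zeta^*$ outside $S$ can then exceed $\lambda$ in modulus. Since $s\le\varepsilon^2K$, we obtain $x_\zeta\in\Sigma_{K/3}$.

By Step 1, the first condition of (8) also holds at $\zeta$. Lemma 2 now gives
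$$\|d_\zeta\|_{(K)}\le C\sqrt\Delta\le C\varepsilon\lambda\sqrt K.$$
The same count shows that $S_\lambda(x_\zeta^*-d_\zeta)\in\Sigma_{K/3}$. Thus all of (8) holds at $\zeta$, a contradiction. ∎

We now prove the theorem. For $k<\zeta$, Lemmas 1 and 4 give $H(D_k)\le6\lambda\Gamma$. Put $\bar L=6\lambda\Gamma/c_0$. By (6),
$$\mathbf E_k[L_\zeta-L_k]\le\bar L\qquad\text{on }\{k<\zeta\}.$$
Each increment of $L_k$ is also at most $\bar L$.

We use Khasminskii's iteration of Markov's inequality. When $L_k$ first exceeds $3j\bar L$, it is at most $(3j+1)\bar L$. The conditional probability that it later exceeds $3(j+1)\bar L$ is therefore at most $\frac12$. Hence $\mathbf P(L_\zeta>3j\bar L)\le2^{-j}$, and
$$L_\zeta\le C\lambda\Gamma\log(2/p)$$
except with probability $p/2$. Lemma 5 and the hypothesis on $K$ now show that $\mathcal E=\{\zeta=\infty\}$ has probability at least $1-p$.

Finally, (5) and $D_k\le\frac Q2\|e_k\|^2$ give
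$$\mathbf E\big[D_{k+1}\mathbf 1_{\{\zeta>k+1\}}\big]\le(1-c)\,\mathbf E\big[D_k\mathbf 1_{\{\zeta>k\}}\big].$$
Since $D_0=\varphi(\hat x)$ and $\|e_k\|^2\le2D_k$, the stated rate follows. The bound is summable in $k$, so $x_k\to\hat x$ on $\mathcal E$ after removal of a null set. ∎

## Appendix B. Proof of Theorem 2

Normalize $\overline\sigma=1$ and condition on the start of a cycle, with $x_0=\bar x_j\ne\hat x$. By Lemma 2,
$$\Lambda_{1/2}\|e_0\|\le\lambda\sqrt s\le C\Lambda_{1/2}\|e_0\|.$$
Apply Lemma 5 with $p=\frac12$, and apply Markov's inequality to (9) and (10). With probability at least $\frac12$, the conclusion of Lemma 5 holds and $V_\zeta\le C\lambda\sqrt s\|e_0\|$. We work on this event.

Put $\varepsilon=\mu^2/(16\kappa^2)$. Let $\nu$ be the first $k$ with $\|e_k\|\le\varepsilon\|e_0\|$, and let $k'=\min\{\nu,\zeta\}$. Then
$$k'\le\frac{\tau V_\zeta}{\underline h\,\varepsilon^2\|e_0\|^2}\le k_{\max},\qquad L_{k'}\le\frac{V_\zeta}{\varepsilon\|e_0\|}\le C\lambda\sqrt s.$$
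If $\zeta\le\nu$, Lemma 5 would bound $K/s$ by a constant, which the hypothesis excludes. Thus $\nu<\zeta$ and $x_\nu\in\Sigma_{K/3}$, so $\|f(x')\|\le\varepsilon\|e_0\|/\mu$.

As $x''$ is a nearest point to $x'$ in $\Sigma_s$, we have $\|x''-\hat x\|\le2\|x'-\hat x\|$. Lemma 2 gives
$$\|f(x'')\|\le\frac{4\kappa}\mu\|f(x')\|\le\frac{8\kappa^2\varepsilon}{\mu^2}\|f(\bar x_j)\|=\tfrac12\|f(\bar x_j)\|.$$
The residual never increases, and each cycle halves it with conditional probability at least $\frac12$. Hence $\mathbf E\|f(\bar x_j)\|\le(3/4)^j\|f(0)\|$. Both claims follow from Lemma 2. ∎

## Appendix C. Proof of Theorem 3

**The restricted conditions.** With $\Pi=I-vv^T$,
$$\nabla f(x)z=\Pi z-\langle v,z\rangle\chi w-u\chi\,\Pi z-u\chi'\,\langle w/\rho,z\rangle w,\tag{15}$$
where $0\le\chi\le1/\rho$ and $|\chi'|\le1/\rho^2$. The last three terms vanish near $\rho=0$.

Put $\varepsilon=\eta/20\ge\sqrt{2K/N}$. For $x,z\in\Sigma_{2K}$ we have $|\langle v,z\rangle|\le\varepsilon\|z\|$. We also have $|u|\le\varepsilon(\rho^2+u^2)^{1/2}$, so $|u|\le\frac32\varepsilon\rho$. Hence
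$$\|\nabla f(x)z-z\|\le5\varepsilon\|z\|.$$
This proves ii). Integration along a segment between two points of $\Sigma_K$ proves i), since $10\varepsilon/(1-5\varepsilon)\le\eta$.

**Uniqueness.** For $\lambda\ge a_s$, convexity gives
$$\varphi(x)-\varphi(\hat x)\ge\lambda\|x_{S^c}\|_1-2\lambda\sqrt s\,\|(x-\hat x)_S\|.\tag{16}$$
A zero $x\ne\hat x$ of $f$ satisfies $u\ne0$ and $|u|\ge\rho\ge\|(x-\hat x)_S\|$. Since $\|x_{S^c}\|_1\ge\sqrt N|u|$ and $N>4s$, the right side of (16) is positive.

**The dynamics.** Let $\nu$ be the first $k$ with $\|(e_k)_S\|<a_1$. It suffices to show that $\nu=\infty$. Write $u_k,w_k,\rho_k$ for the values at $x_k$, and put $\beta_k=\rho_k-u_k$. For $k<\nu$ we have $\rho_k\ge a_1$, so
$$g(x_k)=\beta_k(w_k/\rho_k-v),\qquad\|g(x_k)\|^2=2\beta_k^2,\qquad\langle g(x_k),e_k\rangle=\beta_k^2.\tag{17}$$

We claim that $\beta_k\ge0$ and $(x_k^*)_{S^c}\ge0$ for $k\le\nu$, and argue by induction. The function $\rho-u$ is $\sqrt2$-Lipschitz, so $\beta_{k+1}\ge(1-2h_k)\beta_k\ge0$. The induction hypothesis gives $u_k\ge0$, and hence $0\le\beta_k/\rho_k\le1$. Thus $g(x_k)_i\le(x_k)_i\le(x_k^*)_i$ for $i\notin S$, which preserves nonnegativity.

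For $i\in S$, define the clocks
$$T_k=\sum_{j<k}\alpha_j\frac{\beta_j}{\rho_j},\qquad T_k^i=\sum_{j<k}h_j\frac{\beta_j}{\rho_j}\mathbf 1_{\{i\in\xi_j\}}.$$
As long as $T_k^i|\hat x_i|\le\lambda$, (17) gives $(x_k^*)_i=T_k^i\hat x_i$ and $(x_k)_i=0$.

**Part (a).** Since $e^t\le1+2t$ on $[0,1]$, the process $\exp(T_k^i-2T_k)$ stopped at $\nu$ is a supermartingale. Except with probability $se^{-\lambda/(2a_s)}$, we therefore have
$$T_k^i\le2T_k+\lambda/(2a_s)\qquad(i\in S,\ k\le\nu).$$
On this event, $(x_k)_i=0$ whenever $4T_k|\hat x_i|\le\lambda$. Consequently $\rho_k\ge\gamma(4T_k/\lambda)$. If $\nu<\infty$, then also $T_\nu>\lambda/(4a_1)$. As $\gamma$ is nonincreasing, this yields
$$\sum_{k<\nu}\alpha_k\beta_k=\sum_{k<\nu}\rho_k(T_{k+1}-T_k)\ge\int_0^{T_\nu}\gamma(4T/\lambda)\,dT=\frac{\lambda\Gamma}4.\tag{18}$$

By (17),
$$\langle v,x_k^*\rangle=\sum_{j<k}\alpha_j\beta_j+\mathcal M_k,$$
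where $\mathcal M$ is a martingale whose $k$th increment has conditional variance at most $\alpha_k\beta_k^2$. By (3) and (17),
$$\mathbf E_kD_{k+1}\le D_k-\tfrac12\alpha_k\beta_k^2\quad(k<\nu),\qquad D_0\le2\lambda sa_s.$$
The maximal inequalities show that $|\mathcal M_k|\le\lambda\sqrt s$ and $\|e_k\|\le\lambda\sqrt s$ for all $k\le\nu$, except with probability $8a_s/\lambda$.

The two exceptional probabilities sum to at most $p$. Outside these events, $\nu<\infty$ would give
$$\frac{\lambda\Gamma}4-\lambda\sqrt s\le\langle v,x_\nu^*\rangle\le\lambda\sqrt N+u_\nu\le\frac{\lambda\Gamma}8+\lambda\sqrt s.$$
This contradicts $\Gamma\ge20\sqrt s$.

**Part (b).** Suppose that $\nu<\infty$, and put $P=\langle v,x_\nu^*\rangle=\sum_{k<\nu}h_k\beta_k$. Now $T_k^i=T_k$, so the argument for (18) gives $P\ge\lambda\Gamma$ for every $\lambda>0$. Lemma 1 implies $s\ge400$. Since $\|g(x_k)_S\|\le\beta_k$, we also have
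$$P\ge\|(x_\nu^*)_S\|\ge\|\hat x\|-a_1\ge2a_1.$$
By symmetry, all coordinates outside $S$ are equal. Thus $u_\nu\le\rho_\nu=\|(e_\nu)_S\|<a_1$, and
$$P\le\lambda\sqrt N+a_1\le P/8+P/2,$$
a contradiction.

Finally, (15) gives $\nabla f(x)(w/\rho-v)=2w/\rho$ when $\rho\ge a_1$. The step (4) therefore equals $\delta/2$ before time $\nu$, and the same proof applies. ∎

## Appendix D. Proof of Theorem 4

**The matrix.** For $i\ne i'$ and uniform $J$, the pair $(\langle J,c_i\rangle,\langle J,c_{i'}\rangle)$ is uniform on $\mathbb F_3^2$. Also $\pi_0+\pi_1+\pi_2=0$. Hence each $q_l$ is orthogonal to $v$, and vectors $q_l$ belonging to different $i$ are orthogonal.

Since $\|q_l\|^2=8/3$, the matrix with columns $q_l$ has norm at most $\sqrt8$. The matrix with columns $u_l$ has norm at most $3/2$. Thus $B'=B-v\bar u^T$ satisfies
$$\|B'\|\le\tfrac1{20},\qquad B'\bar u=0,\qquad B'^Tv=0.$$
So $B$ has one singular value equal to $1$, and all others are at most $\frac1{20}$. It follows that $G$ is positive semidefinite with kernel spanned by $(-\bar u,v)$. Uniqueness in (2) follows from (16), because $\|v\|_1=\sqrt N>2\sqrt s$.

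For $z\in\Sigma_K$,
$$\big|z^TGz-\|z\|^2\big|\le\big(2\theta+\sqrt{K/N}+\tfrac1{20}\big)\|z\|^2\le\tfrac15\|z\|^2.$$
At every point, the step (4) equals $\delta$ on blocks in $S$ and lies in $[\delta/(1+2\theta),\delta]$ on the other blocks. Hence iii) holds with $h_k=\delta/(1+\theta)$, and Assumption 1 follows.

In the rest of the proof, the system and $\delta$ are fixed. The constant $C'$ may depend on them, but not on $\lambda$ or on the number $\varepsilon\in(0,\frac14)$.

**Drift to the threshold.** Consider the auxiliary process in which $x_k$ is set to zero outside $S$, while all dual coordinates are updated as usual. It agrees with Algorithm 1 until a dual coordinate outside $S$ exceeds $\lambda$ in modulus.

In this process, $\hat x_i-(x_k)_i$ equals $\hat x_i$ for the first $\lfloor\lambda/(\delta\hat x_i)\rfloor$ visits to $i\in S$. After the next visit it lies in $[0,\hat x_i)$, and each later visit multiplies it by $1-\delta$. Put $k(T)=\lfloor T\tau\lambda/\delta\rfloor$. By the law of large numbers, as $\lambda\to\infty$,
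$$(\hat x-x_{k(T)})_S\longrightarrow E(T):=\sum_l2^l\,\mathbf 1_{\{T<2^{-l}\}}\mathbf 1_{G_l}$$
boundedly and in probability, for all but finitely many $T$.

A visit to a block $J\subset S^c$ adds $\delta\,\Phi\big((B(\hat x-x_k)_S)_J\big)$ to its dual variable, where
$$\Phi(y)=\frac{y_1^2+y_2^2}{y_1^2+(1+2\theta)y_2^2}\,y,\qquad\Phi(0)=0.$$
This map is continuous and homogeneous of degree one. The martingale part of $O(\lambda)$ bounded increments has maximum $O(\sqrt\lambda)$ in probability. Therefore
$$\lambda^{-1}(x_{k(T)}^*)_J\longrightarrow Z_J(T):=\int_0^T\Phi\big((BE(t))_J\big)\,dt$$
in probability, uniformly on $[0,1]$.

The choice of $u_l$ gives
$$\langle u_l,E(T)\rangle=2^l\sqrt b\ \mathbf 1_{\{2^{-l-1}\le T<2^{-l}\}}.$$
Put $\iota=\frac12\sqrt{b/N}$. The interval belonging to $l=3i-1+j$ moves $Z_J$ along a segment by $\epsilon\iota\,\Phi(\pi_{\langle J,c_i\rangle+j})$. Although the three vectors $\pi_j$ sum to zero,
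$$\Phi(\pi_0)+\Phi(\pi_1)+\Phi(\pi_2)=(\vartheta,0).$$
Each triple of intervals thus advances every block by $(\epsilon\iota\vartheta,0)$. By (7),
$$\|Z_J(T)\|_\infty\le\epsilon\iota(M\vartheta+2)<1\qquad(0\le T\le\tfrac12),$$
$$Z_J(T)=\Big(1-\tfrac{4\iota}{\sqrt5}\big(\tfrac34-T\big),\ 0\Big)\qquad(\tfrac12\le T\le\tfrac34).$$

Let $k_*=k(\frac34-\varepsilon)$ and $I=\operatorname{supp}\tilde x$. The set $I$ consists of $S\setminus G_0$ and the first coordinates of the blocks in $S^c$, and $\tilde x$ is positive on it. With probability tending to one, the following all hold.

- The auxiliary process agrees with Algorithm 1 up to time $k_*$.
- The iterate $x_{k_*}$ is positive on $S\setminus G_0$.
- The entries of $x_{k_*}^*$ in $I\setminus S$ lie in $[(1-C'\varepsilon)\lambda,\lambda]$.
- The entries of $x_{k_*}^*$ outside $I$ have modulus at most $\frac45\lambda$.

On this event, for large $\lambda$, formula (3) applied to $\tilde x$ gives
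$$D_\varphi^{x_{k_*}^*}(x_{k_*},\tilde x)\le C'\varepsilon\lambda.\tag{19}$$

**Capture by the wrong solution.** From time $k_*$, consider the process in which $x_k$ is set to zero outside $I$. Its steps and dual updates are still computed from the full blocks. On $I$ this is Algorithm 1 for the system $A_{:,I}(x-\tilde x)_I=0$ with blocks $J\cap I$. Empty blocks do not affect Lemma 4.

The off-diagonal block of $G_{I,I}$ has norm at most $1/\sqrt5+1/20<1/2$. The reduced system therefore satisfies Assumption 1 at every order, with
$$\eta=0,\qquad\underline\sigma^2=\tfrac12,\qquad\overline\sigma^2=\tfrac32,\qquad\underline h=\overline h=\frac\delta{1+\theta},\qquad\mu\ge1-\sqrt3\,\theta-\tfrac34(1+\theta)>\tfrac1{10}.$$
Apply (6) to it, together with $H(D)\le\sqrt{2QD}$ and (19). Here $Q\le C'\lambda$, so
$$\mathbf E_{k_*}\sum_{k\ge k_*}\|x_k-\tilde x\|\le C'\sqrt\varepsilon\,\lambda.$$
In particular, this process converges to $\tilde x$ almost surely.

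The total movement of each dual coordinate is at most $C'\sum_{k\ge k_*}\|x_k-\tilde x\|$. By Markov's inequality, this is less than $\lambda/5$ with conditional probability at least $1-C'\sqrt\varepsilon$. In that case no coordinate outside $I$ reaches the threshold, and the process agrees with Algorithm 1 forever. Hence
$$\liminf_{\lambda\to\infty}\mathbf P(x_k\to\tilde x)\ge1-C'\sqrt\varepsilon.$$
Letting $\varepsilon\to0$ completes the proof. ∎
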